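# Now or at the Deadline: The Logarithmic Price of Bi-modal Power Demand Scheduling with Lattice Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smart grid operator can flatten its load by deferring flexible demands. The simplest form of deferral is bi-modal: each demand is either activated on arrival or postponed by its whole slack. We ask how flat such control can make the load of a large system when slacks are round numbers, such as whole hours. Demands arrive as a Poisson process of rate $\lambda$, draw unit power, and have exponential durations that are not known in advance. The slack $D$ has a fixed law with finitely many values, greatest common divisor $h$ and positive mean. The cost is quadratic, so its excess over the cost of a flat load is proportional to the variance of consumption.

First, we find a conservation law at each phase of time modulo $h$, and derive from it a lower bound for all online policies whose delays are multiples of $h$. Next, we construct bi-modal policies that attain the bound asymptotically. As $\lambda\to\infty$, the least standard deviation of consumption is
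$$(\kappa+o(1))\,\frac{h}{\mathbb E[D]}\,\log\lambda,\qquad \kappa=\frac{\sqrt3\,\Gamma(1/3)^3}{2^{4/3}\pi^2}\approx1.339 .$$
Thus the length of a common slack has no effect to leading order, while shortening some slacks can lower the optimal cost. With arbitrary activation times the least standard deviation is $o(\log\lambda)$, so the restriction to bi-modal control costs an unbounded factor.

## I. Introduction

Demand load management lets a grid operator move consumption away from the moments when power is expensive to supply. Since the operating cost is convex in the load, the ideal profile is constant. Demands arrive at random and tolerate only limited delay, so some fluctuation remains. Its size depends on which commands the operator can give.

A particularly simple interface has two commands: start now, or start at the deadline. Koutsopoulos and Tassiulas [1] call this the *bi-modal* control space and study it with exponentially distributed deadlines. In practice, consumers are likely to choose a delay tolerance from a menu of a few round values. A demand that arrives at ten past the hour and is postponed by a whole number of hours starts at ten past the hour. Postponement cannot move it to another phase of the clock.

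In this paper we ask what this costs, and we give an asymptotically exact answer for large systems.

### A. State-of-the-art

The work [1] and its journal version [2] bound the cost of every policy below by the cost of a flat load. They propose the bi-modal Threshold Postponement policy and the Controlled Release policy, and argue that the latter approaches the bound as deadlines grow. Nakahira, Ferragut and Wierman [3] find the minimum-variance policy among distributed policies with adjustable service rates. Its variance is proportional to the arrival rate. They also bound its performance relative to centralized policies, whose optimum they leave undetermined. We know of no earlier result on the order of the optimal bi-modal variance with lattice deadlines.

At the mathematical level, the closest work concerns random matching. Ajtai, Komlós and Tusnády [4] showed that every length scale contributes to the cost of a planar matching. Shor [5] and Talagrand [6] obtained order bounds when the two coordinates are treated differently. Exact constants are known for the static problem with quadratic cost [7] and, recently, with other power costs [8].

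Kanoria [9] observed that dynamic matching on a line resembles static matching in the plane, with time as the second coordinate. His policies in [9], [10] balance inventory on a tree of intervals. We borrow both this viewpoint and the tree. Our state is bounded on both sides at every location, and this constraint determines our constant. Finally, the control of a single mode in our problem is akin to following a Brownian motion within a strip at least energy, studied in [11].

### B. Our contribution

We consider Poisson arrivals, unit power requirements, exponential durations unknown in advance, and a fixed slack law with finite support and span $h$. Our results, all for $\lambda\to\infty$, are as follows.

- We derive a *lower bound*. Every online policy whose delays are multiples of $h$ has consumption variance at least $(1-o(1))(\kappa h\log\lambda/\mathbb E[D])^2$. This covers Threshold Postponement with any threshold or switching curve.
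- We propose the bi-modal *Multiscale Postponement* policy and prove that, with suitable parameters, it attains the bound asymptotically.
- We deduce that the ratio of the optimal bi-modal variance to the optimal variance with unrestricted activation times tends to infinity.

Section II presents the model. Section III contains the lower bound, Section IV the policy and its analysis, and Section V concludes.

## II. The Model

Demands arrive at an initially empty system as a Poisson process of rate $\lambda$. Each has an exponential duration with parameter $s$ and a *slack* $D$, which is the longest permitted delay of its activation. All these variables are independent. The slack takes finitely many values and is not identically zero. Its values are multiples of a number $h$, which we take as large as possible and call the *span*.

An activated demand draws unit power until it completes. The controller observes arrivals, slacks and completions as they occur, and it may randomize. It learns a duration only on completion. We distinguish three control spaces:

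1. *Bi-modal*: each delay is $0$ or $D$.
2. *Lattice*: each delay belongs to $\{0,h,2h,\dots,D\}$.
3. *Enhanced*: each delay belongs to $[0,D]$.

### A. Cost Model

Let $P(t)$ and $Q(t)$ be the numbers of active and waiting demands, and put $Y(t)=P(t)-\lambda/s$. Under every policy, $P(t)+Q(t)$ is dominated by a Poisson variable of mean $\lambda(\mathbb E[D]+1/s)$. Compensating arrivals minus completions gives a martingale $M$ with jumps $\pm1$ such that
$$dY=dM-dQ-sY\,dt,\qquad d\langle M\rangle=(2\lambda+sY)\,dt. \tag{1}$$
In particular, $\mathbb E[Y(t)]$ has long-run average zero. The *variance* of a policy is
$$V=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E[Y(t)^2]\,dt<\infty .$$
For a cost $C(P)=c_0+c_1P+c_2P^2$ with $c_2>0$, the long-run average cost is $C(\lambda/s)+c_2V$. The first term is the lower bound of [1]. We write $V_b\ge V_l\ge V_e$ for the infima of $V$ over the three control spaces.

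### B. Scales and Modes

Choose the time unit so that $h=1$, and put $m=\mathbb E[D]$ and $L=\log\lambda$. Unless stated otherwise, $O(\cdot)$ and $o(\cdot)$ refer to $\lambda\to\infty$ with $s$, the slack law and the parameters $a,b,\epsilon$ below fixed. They are uniform in everything else. The norm $\|\cdot\|$ is that of $L^2[0,1]$.

Fix an integer $b\ge3$. A *cell* of level $j$ is an interval $v=[cb^{-j},(c+1)b^{-j})\subset[0,1)$ with $c$ an integer. It has $b$ children, and we put $N_v=\lambda|v|$. For a function $\phi$ on $[0,1]$, let $\phi^v$ be its copy on $v$ under the increasing affine map, extended by zero. Write
$$\langle x,\phi\rangle_v=\frac1{|v|}\int x\,\phi^v,\qquad x_v=\langle x,1\rangle_v .$$

Let $e_0=1$. For $1\le i<b$, let $e_i$ equal $\sqrt2\cos(\pi i(c+\frac12)/b)$ on $[c/b,(c+1)/b)$. These functions are orthonormal. The primitive $\Phi_i(\theta)=\int_0^\theta e_i$ is the piecewise linear interpolant, at the points $c/b$, of
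$$\sqrt2\,w_i\sin(\pi i\theta),\qquad w_i=\frac1{2b\sin(\pi i/2b)} .$$
Discrete sines diagonalize the tridiagonal Gram matrix of the hat functions. Hence the $\Phi_i$ are orthogonal, and
$$\|\Phi_i\|^2=w_i^2\,\frac{2+\cos(\pi i/b)}3,\qquad \frac1{\pi i}\le w_i\le\frac1{2i}. \tag{2}$$
The sum $H=\sum_{i=1}^{b-1}w_i$ satisfies $H\sim\pi^{-1}\log b$ as $b\to\infty$.

For $a>0$, let $f_a$ be the maximal solution of
$$f''=2f^2,\qquad f(m/2)=a,\qquad f'(m/2)=0. \tag{3}$$
It is convex, has minimum $a$, and satisfies $f'^2=\frac43(f^3-a^3)$. It blows up on both sides of $m/2$, at distance
$$\frac{\sqrt3}{2\sqrt a}\int_1^\infty\frac{dt}{\sqrt{t^3-1}}=\frac{B(\frac16,\frac12)}{2\sqrt{3a}}=\frac{\pi\kappa}{2\sqrt a}.$$
The blow-up points are $0$ and $m$ exactly when $a$ equals $a_*=(\pi\kappa/m)^2$.

## III. A Lower Bound for All Lattice Policies

### A. The Backlog Profile

The *phase* of a demand is its arrival time modulo $1$. Let $\mu_n$ be the counting measure of the phases of the demands waiting at integer time $n$. A demand that arrived in $(n-j,n-j+1)$ can still be waiting only if $D\ge j$. Therefore $\mu_n$ is dominated by a Poisson process of intensity $\lambda m$ on $[0,1)$. Put $Y_n(\theta)=Y(n+\theta)$.

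**Lemma 1.** *Under a lattice policy, every Lipschitz function $\phi$ with $\phi(0)=\phi(1)=0$ satisfies*
$$\int\phi\,d(\mu_{n+1}-\mu_n)=\int_0^1\phi(\theta)\,dM(n+\theta)+\int_0^1(\phi'-s\phi)\,Y_n\,d\theta .$$

*Proof.* A demand that joins or leaves the queue at time $n+\theta$ has phase $\theta$. The left side is therefore $\int\phi(\theta)\,dQ(n+\theta)$. Substitute (1) and integrate by parts. ∎

The following picture motivates the proofs but is not used in them. Noise perturbs every mode of the profile $\mu_n/\lambda$, and only fluctuations of consumption can correct it. Holding a mode of angular frequency $\omega$ at variance $\sigma^2$ costs about $(\omega\sigma)^{-2}$, and the sum of $1/\omega$ over the relevant modes is about $L/\pi$. The averages of the profile over shrinking cells form a martingale, which must stay in $[0,m]$. We should thus minimize $\mathbb E\int_0^{L/\pi}\sigma_t^{-2}dt$ over martingales in $[0,m]$ with volatility $\sigma_t$. Separating variables in the Bellman equation gives (3).

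### B. An Inequality for Bounded Profiles

Let $b$ be large. On the functions of mean zero in the linear span of the $\Phi_i$, diagonalize $\|\phi'\|^2$ with respect to $\|\phi\|^2$. This gives orthonormal functions $\phi_1,\phi_2,\dots$ with orthogonal derivatives, whose norms are $\omega_1\le\omega_2\le\cdots$. Eigenvalue interlacing gives $1/\omega_i\ge\|\Phi_{i+1}\|$.

Keep the first $r=\lfloor b/\log b\rfloor$ of these functions and put $H_-=\sum_{i\le r}1/\omega_i$. By (2),
$$\liminf_{b\to\infty}\frac{H_-}{\log b}\ge\frac1\pi,\qquad \lim_{b\to\infty}\frac{\omega_r}b=0. \tag{4}$$
Let $\phi_0$ be the multiple of $\Phi_1$ with integral $1$.

Fix $\epsilon\in(0,1)$ and $a<a_*$. Let $f$ be a smooth, compactly supported function equal to $f_a$ on $[0,m]$. Put $K=\lfloor(1-\epsilon)L/\log b\rfloor$ and $\eta=L^{-1/3}$. In this section, sums over $v$ run over the cells of levels $j<K$, and $k_v=K-j$.

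For vectors $z_v=(z_{v,0},\dots,z_{v,r})$, define
$$\alpha_v=H_-k_vf(z_{v,0}),\qquad q_v=\sum_{i=1}^r\min(z_{v,i}^2,\eta^2),\qquad \mathcal B(z)=\sum_v|v|\,(2H_-\alpha_v-\alpha_v^2q_v).$$

**Lemma 2.** *Let $x:[0,1)\to[0,m]$ be measurable and let $z_{v,i}=\langle x,\phi_i\rangle_v$. Then $\sum_v|v|q_v=O(1)$ and*
$$\mathcal B(z)\ge H_-^2K^2\,\big(a-c_f\,\omega_r/b-o(1)\big),$$
*where $c_f$ depends only on $f$ and $m$.*

*Proof.* Let $\delta_v^2$ be the variance of the means of $x$ over the children of $v$. Let $\delta_{v,d}^2$ be the average of $\delta_{v'}^2$ over the descendants $v'$ that lie $d$ levels below $v$. Orthogonality of martingale differences gives $\sum_v|v|\delta_{v,d}^2\le m^2$ for every $d\ge0$.

Expand $x$ and $\phi^v$ in martingale differences on $v$ and apply the Poincaré inequality to $\phi$. This yields
$$\Big|\langle x,\phi\rangle_v-x_v\!\int\!\phi\Big|\le\|\phi\|\,\delta_v+\|\phi'\|\sum_{d\ge1}b^{-d}\delta_{v,d}.$$
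Applying this to $\phi_0$ and to unit combinations of $\phi_1,\dots,\phi_r$, we get
$$\sum_v|v|(z_{v,0}-x_v)^2=O(1),\qquad \sum_{i=1}^rz_{v,i}^2\le(\delta_v+\tau_v)^2, \tag{5}$$
where $\sum_v|v|\tau_v^2\le(2m\omega_r/b)^2$. The first claim follows.

Call $v$ *bad* if $\delta_v$ or $|z_{v,0}-x_v|$ exceeds $\sqrt\eta$. Bad cells have total length $O(1/\eta)$, so they contribute $O(\eta)$ to $\sum_v|v|q_v$.

Let $J_v\ge0$ be the average of $f(x_{v'})$ over the children $v'$ of $v$, minus $f(x_v)$. If $v$ is not bad, Taylor's formula and (3) give $J_v\ge(f(z_{v,0})^2-o(1))\delta_v^2$. With (5) and the Cauchy–Schwarz inequality, we obtain
$$\sum_v|v|k_v^2f(z_{v,0})^2q_v\le\sum_v|v|k_v^2J_v+K^2\big(c_f\,\omega_r/b+o(1)\big).$$
Also by (5), replacing $f(z_{v,0})$ with $f(x_v)$ in $\sum_v|v|\,2k_vf(z_{v,0})$ changes that sum by $O(K^{3/2})$.

Finally, let $F_j$ be the sum of $|v|f(x_v)$ over level $j$. This sequence is bounded and nondecreasing, and $F_{j+1}-F_j$ is the sum of $|v|J_v$ over level $j$. Writing $k=K-j$ and telescoping,
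$$K^2a\le K^2F_0=\sum_{j<K}\big[(2k-1)F_{j+1}-k^2(F_{j+1}-F_j)\big]\le\sum_v|v|\big[2k_vf(x_v)-k_v^2J_v\big]+O(K).$$
Combining these estimates proves the lemma. ∎

### C. The Bound

**Theorem 1.** *In the model of Section II, with $h=1$, we have $V_l\ge(1-o(1))(\kappa L/m)^2$.*

*Proof.* It suffices to consider a lattice policy with $V\le(\kappa L/m)^2$. Put $z_{v,i}(n)=N_v^{-1}\int\phi_i^v\,d\mu_n$. By Lemma 1,
$$z_v(n+1)-z_v(n)=(\xi_v+\tilde y_v)/N_v,$$
where
$$\xi_{v,i}=\int\phi_i^v(\theta)\,dM(n+\theta),\qquad \tilde y_{v,i}=y_{v,i}-s|v|\langle Y_n,\phi_i\rangle_v,\qquad y_{v,i}=\langle Y_n,\phi_i'\rangle_v .$$

Let $S_v^2$ be the mean of $Y_n^2$ on $v$, so that $|\tilde y_v|=O(S_v)$. Let $\Sigma$ be the Gram matrix of $\phi_0,\dots,\phi_r$. Given the history $\mathcal F_n$ at time $n$, the vector $\xi_v$ has mean zero and covariance $2N_v\Sigma+O(\mathbb E[S_v\mid\mathcal F_n])$.

The Burkholder–Rosenthal inequality bounds the third absolute moment of a martingale $Z$ with bounded jumps and $Z_0=0$ by a constant times $1+\mathbb E\langle Z\rangle^{3/2}$. The Poisson domination of $P(t)$ therefore gives $\mathbb E|\xi_v|^3=O(N_v^{3/2})$.

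*A balance relation.* Let $\chi(t)=\eta^2\sin^2(t/\eta)$ and
$$G_v(z_v)=\alpha_v\sum_{i=1}^r\frac{\chi(z_{v,i})}{\omega_i}.$$
This function and its derivatives up to order three are $O(L^2)$. Taylor's formula gives
$$N_v\,\mathbb E\big[G_v(z_v(n+1))-G_v(z_v(n))\big]=\mathbb E[\mathcal L_v]+O\big(L^2N_v^{-1/2}(1+\mathbb E S_v^2)\big),$$
where, with derivatives taken at $z_v(n)$,
$$\mathcal L_v=\sum_i\tilde y_{v,i}\,\partial_iG_v+\sum_{i,i'}\Sigma_{ii'}\,\partial_i\partial_{i'}G_v .$$

Let $\bar{\mathbb E}$ denote expectation averaged over $0\le n<T$. The left side above telescopes. Moreover $N_v\ge\lambda^\epsilon$ and $\sum_v|v|S_v^2=K\|Y_n\|^2$. Hence, for large $\lambda$ and then large $T$,
$$\bar{\mathbb E}\|Y_n\|^2\le V+1,\qquad \bar{\mathbb E}\sum_v|v|\mathcal L_v\le1. \tag{6}$$

*Second-order terms.* We have $|\chi''(t)-2|\le4\eta^{-2}\min(t^2,\eta^2)$. Second derivatives of $G_v$ that involve the index $0$ are $O(L\eta)$. The second-order part of $\mathcal L_v$ is thus at least
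$$2H_-\alpha_v-O(L\eta^{-2}q_v+L\eta).$$

*First-order terms.* Since $|\chi'(t)|\le2\min(|t|,\eta)$,
$$\sum_{i\ge1}y_{v,i}\,\partial_iG_v\ge-\sum_{i\ge1}\frac{y_{v,i}^2}{\omega_i^2}-\alpha_v^2q_v .$$
Each $(\phi_i')^v$ has mean zero and is constant on the children of $v$. Such functions are orthogonal for different cells, so Bessel's inequality gives
$$\sum_v|v|\sum_{i\ge1}\frac{y_{v,i}^2}{\omega_i^2}\le\|Y_n\|^2,\qquad \sum_v|v|\,y_{v,0}^2=O(\|Y_n\|^2).$$
After summation with weights $|v|$, the terms $y_{v,0}\partial_0G_v$ contribute $O(L\eta^2\sqrt K\,\|Y_n\|)$. The terms containing $s|v|$ form a geometric series over levels and contribute $O(L\eta\|Y_n\|)$. Inserting all of this in (6),
$$V\ge\bar{\mathbb E}\,\mathcal B(z(n))-O(L^{5/3})\,\bar{\mathbb E}\sum_v|v|q_v-O(L^{11/6}). \tag{7}$$

*Passage to a bounded profile.* Take a level whose cells $v'$ have $N_{v'}$ of order $\lambda^{\epsilon/2}$. Let $x$ equal $\min(m,\mu_n(v')/N_{v'})$ on each of them. Poisson domination gives $\mathbb E(\mu_n(v')-mN_{v'})_+\le\sqrt{mN_{v'}}$. On $v'$, each $\phi_i^v$ varies by $O(\lambda^{-\epsilon/2})$. Therefore
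$$\mathbb E\,\big|z_{v,i}(n)-\langle x,\phi_i\rangle_v\big|=O(\lambda^{-\epsilon/4}).$$
The summands in (7) are Lipschitz in $z_v$ with constant $O(|v|L^2)$. We may thus replace $z(n)$ by the coefficients of $x$ at a cost of $o(1)$. Lemma 2 gives
$$V\ge H_-^2K^2(a-c_f\,\omega_r/b)-o(L^2).$$
Divide by $L^2$ and let $\lambda\to\infty$. Then let $b\to\infty$, using (4), and finally let $\epsilon\to0$ and $a\uparrow a_*$. ∎

## IV. An Asymptotically Optimal Policy: Multiscale Postponement

The policy keeps a *target profile* for the backlog, updates it once per period, and postpones demands so that the real backlog follows it. The feedback inside a cell becomes stronger when the mean of the profile on that cell approaches $0$ or $m$.

Fix $b\ge3$ and $\epsilon\in(0,1/4)$, and put $a=a_*/(1-2\epsilon)^2$. Then $f_a$ is finite exactly on $I=(\epsilon m,(1-\epsilon)m)$. Let $g_0$ equal $1/f_a$ on $I$ and $0$ elsewhere, and set
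$$g=g_0+L^{-4},\qquad F=1/g .$$
On $I$ we have $g_0'^2=\frac43(g_0-a^3g_0^4)$ and $g_0''=\frac23(1-4a^3g_0^3)$. Hence $g'$ is Lipschitz on $\mathbb R$ and, almost everywhere,
$$|(\sqrt g)'|\le1,\qquad |g''|\le2,\qquad F''=(2g'^2/g-g'')F^2\le2F^2. \tag{8}$$

### A. The Target Profile

The *slots* are the cells of the level at which $N_v=\ell\in[L^{3/2},bL^{3/2})$. A larger cell is *coarse* if $N_v\ge L^{30}$ and *fine* otherwise. In this section $K$ is the number of coarse levels, so $K\sim L/\log b$. There are $O(\log L)$ fine levels.

A profile is a function $x$ on $[0,1)$ that is constant on slots. It has a unique expansion
$$x=\frac m2+z_\circ+\sum_v\sum_{i=1}^{b-1}z_{v,i}\,e_i^v$$
over the coarse and fine cells. To each coordinate $z$ we assign a feedback $\beta$. Let $\psi(t)=\sinh(\epsilon t)/\epsilon$.

- For a coarse cell of level $j$, put $k_j=(1+\epsilon)K-j$ and
$$\sigma_{v,i}^2=\frac{w_i\,g(x_v)}{Hk_j},\qquad \zeta_{v,i}=\frac{z_{v,i}}{\sigma_{v,i}},\qquad \psi_{v,i}=\psi(\zeta_{v,i}),\qquad \beta_{v,i}=-\frac{\psi_{v,i}}{\sigma_{v,i}}.$$
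- For $z_\circ$, use the same rule with $\sigma_\circ=L^{-1/2}$. We count this coordinate as coarse, with $N_\circ=\lambda$.
- For a fine cell, put $\beta_{v,i}=-L^{3/2}z_{v,i}$.

Define $y=\sum_{v,i}\beta_{v,i}\Phi_i^v$. Up to sign, this is the deviation of consumption that the policy plans for the coming period.

Let $\xi$ be a random profile with independent slot values, each the difference of two independent Poisson variables of mean $\ell$. The proposed update is
$$x^+=x+\frac\xi\ell+\frac{\beta_\circ+y'}\lambda. \tag{9}$$
In coordinates, $z_{v,i}^+=z_{v,i}+(\xi_{v,i}+\beta_{v,i})/N_v$, where $\xi_{v,i}$ is the sum over slots of $\xi e_i^v$. For $0\le i<b$, this variable is symmetric, has variance $2N_v$, and satisfies
$$\mathbb E\,e^{t\xi_{v,i}}\le e^{2N_vt^2}\qquad(|t|\le1). \tag{10}$$
Let $\mathcal A$ be the event that $|\xi_{v,i}|\le L\sqrt{N_v}$ for all coarse $v$ and all $0\le i<b$. By (10), $0<\Pr(\mathcal A^c)\le e^{-L^2/9}$ for large $\lambda$.

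Put $R=2\epsilon^{-1}\log L$ and $\iota=RL^{-1/2}=o(1)$. A profile is *regular* if $|\zeta|\le R$ for every coarse coordinate and $|z|\le L^{-1/8}$ for every fine one. The next profile is $x^+$ if $\mathcal A$ occurs and $x^+$ is regular. Otherwise we *reset* the profile to the constant $m/2$.

This defines a Markov chain on regular profiles. Its reset probability is bounded below, so it has a unique stationary law, to which it converges in total variation.

### B. Analysis of the Target Profile

**Lemma 3.** *Let $x$ be regular. If $v$ is coarse and $t$ lies between $x_v$ and the mean of $x$ on a child of $v$, then $g(t)=(1+o(1))g(x_v)$. Moreover, every value of $x$ is within $o(1)$ of $I$.*

*Proof.* The two means differ by $O(\iota\sqrt{g(x_v)})$, so (8) gives the first claim. By (8), we also have $\sqrt{g(t)}\le L^{-2}+\operatorname{dist}(t,I^c)$. The distance of the cell mean from $I$ therefore grows by at most $L^{-2}$ per coarse level. It is zero at level $0$, and the fine levels add $O(L^{-1/8}\log L)$. ∎

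For a coarse cell $v$ of level $j$, let $v_d$ be its ancestor $d$ levels up. Put
$$\Gamma_v=2^{-j}|\psi_\circ|+\sum_{d=1}^j2^{-d}\sum_i|\psi_{v_d,i}|,\qquad \Gamma_\circ=0 .$$
On regular profiles, all $\psi$ and $\Gamma$ values are $O(L^2)$. We drop subscripts when discussing a single coordinate.

**Lemma 4.** *For a coarse coordinate, put $\nu=1/(N\sigma^2)$ and $\Delta=(\zeta^+-\zeta)\mathbf 1_{\mathcal A}$. For regular $x$,*
$$|\Delta|\le L^{-11},\qquad \mathbb E[\Delta\mid x]=-\nu\psi+O\big(\nu\iota(1+\Gamma)\big),\qquad \mathbb E[\Delta^2\mid x]=(2+o(1))\nu .$$

*Proof.* Since $\sigma^{-2}=O(L^5)$, we have $\nu=O(L^{-25})$. By (9),
$$x_v^+-x_v=\frac{\xi_{v,0}+|v|\beta_\circ+B_v}{N_v},\qquad B_v=\sum_{d=1}^jb^{-d}\sum_i\beta_{v_d,i}\,e_i^{v_d}\big|_v. \tag{11}$$
Lemma 3 gives $\sigma_{v,i}/\sigma_{v_d,i'}=O(1.1^d)$, and also $\sigma_{v,i}/\sigma_\circ=O(1)$. Hence
$$p:=\frac{z^+-z}\sigma=\sqrt\nu\,\frac{\xi_{v,i}}{\sqrt{N_v}}-\nu\psi,\qquad q:=\frac{x_v^+-x_v}\sigma=\sqrt\nu\,\frac{\xi_{v,0}}{\sqrt{N_v}}+O(\nu\Gamma).$$
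On $\mathcal A$, both are $O(L\sqrt\nu)$.

As a function of $x_v$, $\sigma$ satisfies $\sigma'=O(L^{-1/2})$ and $\sigma\sigma''=O(1/L)$, by (8). Thus, on $\mathcal A$, we have $\sigma^+/\sigma=1+\sigma'q+O(q^2/L)$ and
$$\zeta^+-\zeta=p-\zeta\sigma'q+O\big(\iota(p^2+q^2)\big),\qquad \zeta\sigma'=O(\iota).$$
The event $\mathcal A$ is invariant under $\xi\mapsto-\xi$, so the noise terms have mean zero on it. Both $p\mathbf 1_{\mathcal A}$ and $q\mathbf 1_{\mathcal A}$ have second moment $(2+o(1))\nu$. This proves the claims. For $z_\circ$, the scale $\sigma$ is constant and $\zeta^+-\zeta=p$. ∎

In the rest of this subsection, $x$ has the stationary law. Let $G\ge0$ be a continuous function of the profile that vanishes at the constant profile $m/2$. Stationarity gives
$$0\le\mathbb E[G(x^+);\mathcal A,\text{reset}]=\mathbb E[G(x^+);\mathcal A]-\mathbb E[G(x)]. \tag{12}$$
The right side is at most $\mathbb E[G(x^+)-G(x);\mathcal A]$, and also at most $\mathbb E[G(x^+)-G(x)]$.

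**Lemma 5.** *For large $\lambda$, a reset has probability at most $\exp(-L^{9/8}/3)$. Every fine coordinate has $\mathbb E\beta^2\le2L^{3/2}$.*

*Proof.* For a coarse coordinate, take $G=\cosh(\tau\zeta)-1$ with $\tau=L^{3/2}$. By Lemma 4,
$$\mathbb E[G(x^+)-G(x);\mathcal A\mid x]\le\nu\big[\tau\sinh(\tau\zeta)\,(-\psi+o(L^2))+2\tau^2\cosh(\tau\zeta)\big].$$
If $|\zeta|\ge R-1$, then $|\psi|\ge L^2$ and the right side is negative. Otherwise the left side is $O(e^{\tau(R-1)})$. By (12), $\Pr(\mathcal A,\,|\zeta^+|>R)=O(e^{-\tau})$.

For a fine coordinate, $z^+=(1-\alpha)z+\xi_{v,i}/N_v$ with $\alpha=L^{3/2}/N_v\le1/3$. Take $G=\cosh(\tau z)-1$ with $\tau=L^{5/4}$. By (10),
$$\mathbb E[\cosh(\tau z^+)\mid x]\le\cosh((1-\alpha)\tau z)\,e^{2\tau^2/N_v}.$$
If $|z|\ge L^{-1/8}/2$, this is at most $\cosh(\tau z)$, because $\alpha\tau|z|/2\ge2\tau^2/N_v$. Otherwise it is at most $\exp(L^{9/8}/2+2L)$. By (12),
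$$\Pr(\mathcal A,\,|z^+|>L^{-1/8})=O\big(\exp(-L^{9/8}/2+2L)\big).$$
There are at most $\lambda$ coordinates, so a union bound proves the first claim.

For the second claim, use $G=z^2$ in (12). This gives $\alpha\,\mathbb Ez^2\le2/N_v$. ∎

Put $c_\epsilon=(1+2\epsilon)^2(1+1/\epsilon)^{3\epsilon}$ and $\Lambda=c_\epsilon aK$. Note that $c_\epsilon\to1$ as $\epsilon\to0$.

**Lemma 6.** *For large $\lambda$, we have $\mathbb E\beta_\circ^2\le2L$, and for every coarse level $j$ and every $i$,*
$$\sum_{v\text{ of level }j}|v|\,\mathbb E\beta_{v,i}^2\le\Lambda H/w_i .$$

*Proof.* Use (12) with $G=(\cosh(\epsilon\zeta)-1)/\epsilon^2$. Its first derivative in $\zeta$ is $\psi$, and its second is at most $1+\epsilon^2\psi^2/2$. Lemma 4 gives
$$0\le\mathbb E\Big[\nu\Big(-\psi^2+O(\iota)\,|\psi|(1+\Gamma)+(1+o(1))\big(1+\tfrac12\epsilon^2\psi^2\big)\Big)\Big].$$
Consequently,
$$\mathbb E[\nu\psi^2]\le(1+\epsilon)\,\mathbb E[\nu]+o(1)\,\mathbb E[\nu\Gamma^2]. \tag{13}$$
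For $z_\circ$ this gives $\mathbb E\psi_\circ^2\le2$, which is the first claim.

For the other coarse coordinates, $\nu$ is a deterministic multiple of $F(x_v)$. We show by induction on the level that
$$\mathbb E[F(x_v)\psi_{v,i}^2]\le(1+2\epsilon)\,\mathbb E[F(x_v)]. \tag{14}$$
By Lemma 3, $F(x_v)/F(x_{v_d})$ lies between $1.1^{-d}$ and $1.1^d$. So (14) for the ancestors gives
$$\mathbb E[F(x_v)\psi_{v_d,i}^2]\le2\,(1.21)^d\,\mathbb E[F(x_v)].$$
At level $0$ we have $F(x_v)=a+o(1)$, so the corresponding bound for $\psi_\circ$ holds with factor $O(1.21^j)$. The Cauchy–Schwarz inequality now yields $\mathbb E[F(x_v)\Gamma_v^2]=O(\mathbb E[F(x_v)])$, with a constant independent of the level. Then (13) implies (14).

Let $F_j$ be the sum of $|v|\,\mathbb E[F(x_v)]$ over level $j$. By (8) and Lemma 3, the average of $F(x_{v'})$ over the children $v'$ of $v$ is at most
$$F(x_v)+(1+o(1))F(x_v)^2\sum_iz_{v,i}^2 .$$
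Since $|\zeta|\le|\psi|$, we have $F(x_v)^2z_{v,i}^2\le F(x_v)\psi_{v,i}^2\,w_i/(Hk_j)$. Hence (14) gives
$$F_{j+1}\le\Big(1+\frac{1+3\epsilon}{k_j}\Big)F_j,\qquad\text{so}\qquad k_{j+1}F_{j+1}\le\Big(1+\frac{3\epsilon}{k_j}\Big)k_jF_j .$$
As $\sum_{j<K}1/k_j\le\log(1+1/\epsilon)$, it follows that $k_jF_j\le\Lambda/(1+2\epsilon)$. Finally, $\beta_{v,i}^2=Hk_jF(x_v)\psi_{v,i}^2/w_i$, and (14) completes the proof. ∎

**Lemma 7.** *We have $\mathbb E\|y\|^2\le K\Lambda(H^2+20H)+o(L^2)$.*

*Proof.* Let $y_j$ be the part of $y$ from level $j$. By Lemma 5, the fine levels together have root mean square norm $O(L^{3/4}\log L)=o(L)$. For a coarse level, (2) and Lemma 6 give $\mathbb E\|y_j\|^2\le\Lambda H^2$. It remains to bound the cross terms between coarse levels.

On a cell $v$ of level $j$, the function $y_{<j}=\sum_{j'<j}y_{j'}$ is affine. Its increment across $v$ is the quantity $B_v$ in (11). Call its midpoint value $A_v$. Then
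$$\int y_{<j}\,y_j=\sum_{v\text{ of level }j}|v|\sum_i\beta_{v,i}\Big(A_v\int\Phi_i+B_vt_i\Big),\qquad t_i=\int_0^1(\theta-\tfrac12)\Phi_i\,d\theta .$$

Reflect the profile and the noise inside $v$ about its midpoint. Since $e_i(1-\theta)=(-1)^ie_i(\theta)$ almost everywhere and $\psi$ is odd, this operation commutes with the update and the reset rule. By uniqueness, it preserves the stationary law. It fixes $A_v$ and multiplies $\beta_{v,i}$ by $(-1)^i$. Thus $\mathbb E[A_v\beta_{v,i}]=0$ for odd $i$, while $\int\Phi_i=0$ for even $i$. The terms containing $A_v$ therefore have mean zero.

For the other terms, write
$$t_i=\frac{\sqrt2\,w_i}b\sum_{c=1}^{b-1}\Big(\frac cb-\frac12\Big)\sin\frac{\pi ic}b .$$
The partial sums of the sines are at most $2bw_i$ in absolute value, so summation by parts gives $|t_i|\le5w_i^2$. By (11), (2), Lemma 6 and Minkowski's inequality,
$$\Big(\sum_{v\text{ of level }j}|v|\,\mathbb EB_v^2\Big)^{1/2}\le\frac1{b-1}\Big(\sum_i\frac{\Lambda H}{w_i}\Big)^{1/2}\le2\sqrt{\Lambda H}.$$
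Therefore $|\mathbb E\int y_{<j}y_j|\le10\Lambda H\sum_iw_i^{3/2}\le10\Lambda H$. Summing over the $K$ coarse levels proves the lemma. ∎

### C. From the Profile to Bi-modal Decisions

Consider the polynomial
$$\sum_{j\ge0}\Pr(D>j)\,t^j=\frac{1-\mathbb E[t^D]}{1-t}.$$
It equals $m$ at $t=1$. Since the span is $1$, it has no zero in the closed unit disc. Its reciprocal is therefore a series $\sum_j\gamma_jt^j$ with exponentially decaying coefficients and $\sum_j\gamma_j=1/m$.

The *Multiscale Postponement (MP)* policy operates as follows.

1. **Measure the noise.** Record each completion with probability $\min(1,\lambda/(sP(t-)))$, and record fictitious completions at rate $(\lambda-sP)_+$. Let $W$ count arrivals minus recorded completions.
2. **Update the profile.** Start from $x_0=m/2$. In period $[n,n+1)$, let the value of $\xi_n$ on each slot be the increment of $W$ over the preceding slot of time. For the very first slot, use an independent sample. Put $\hat x(n+\theta)=x_n^+(\theta)$, and $\hat x(t)=m/2$ for $t<0$. By (9), $\hat x$ is known at the start of each slot.
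3. **Choose a postponement fraction.** Put $u^*(t)=\sum_j\gamma_j\hat x(t-j)$. Let $u(t)$ be the point of $[0,1-\epsilon/2]$ nearest to $u^*(t)$.
4. **Decide.** For each slack value $d>0$, keep a credit that starts at $0$ and grows at rate $\lambda_du(t)$, where $\lambda_d=\lambda\Pr(D=d)$. If a demand of slack $d$ arrives when this credit is at least $1$, postpone it by $d$ and subtract $1$ from the credit. Activate all other demands immediately.

Arrivals and recorded completions both have intensity $\lambda$ and have no common jumps. By Watanabe's theorem [12], counting processes with these properties are independent Poisson processes. Hence $(x_n)$ is exactly the chain analyzed above.

**Theorem 2.** *In the model of Section II, with $h=1$, the MP policy with parameters $b$ and $\epsilon$ satisfies*
$$\limsup_{\lambda\to\infty}\frac V{L^2}\le\frac{c_\epsilon\,a_*}{(1-2\epsilon)^2}\cdot\frac{H^2+20H}{\log^2b}.$$
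*The right side tends to $(\kappa/m)^2$ as $b\to\infty$ and $\epsilon\to0$.*

*Proof.* For a process $Z$, define the seminorm $[Z]$ by
$$[Z]^2=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E[Z(t)^2]\,dt .$$

*Clipping is negligible.* In a step without reset, each coarse coordinate moves by at most $L^{-11}$ and each fine one by at most $2L^{-1/8}$. The profile thus changes uniformly by $o(1)$.

Suppose there is no reset in the current period or in the preceding $\lceil L^2\rceil$ periods. Then the terms of $u^*(t)$ with $j\le L^2$ sum to $\hat x(t)/m+o(1)$, which lies in $[0,1-\epsilon/2]$ by Lemma 3. The fourth moments of $\hat x(t)$ are $O(1)$, by (9). Lemma 5 and the exponential decay of $\gamma_j$ now give $[u-u^*]=O(\lambda^{-2})$.

*The backlog follows the target.* Let $c(t)$ be the credit for slack $d$, and put $\tau=\epsilon/2$. The drift of $e^{\tau c}$ is
$$\lambda_de^{\tau c}\big(\tau u-(1-e^{-\tau})\mathbf 1\{c\ge1\}\big)\le\lambda_d\big(1-\tfrac12\tau^2e^{\tau c}\big).$$
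Hence $\mathbb Ee^{\tau c(t)}\le2/\tau^2$ for all $t$. For $t\ge d$, the number of waiting demands of slack $d$ is $\lambda_d\int_{t-d}^tu+c(t-d)-c(t)$. By the definition of the $\gamma_j$,
$$\sum_d\lambda_d\int_{t-d}^tu^*=\lambda\int_{t-1}^t\hat x=:\bar Q(t).$$
It follows that $[Q-\bar Q]=O(1)$.

*The target absorbs the noise.* By (9), for $n\ge1$,
$$\bar Q'(n+\theta)=\frac\lambda\ell\,\xi_n(\theta)+y_n'(\theta)+\beta_{\circ,n}+\lambda(x_n-x_{n-1}^+)(\theta),$$
where the subscript $n$ now denotes the period. The first term integrates, up to an additive constant, to a delayed interpolation of $W$. This differs from $W$ by $O(\sqrt\ell)$ in the seminorm. The second integrates to $\hat y(n+\theta)=y_n(\theta)$, because $y_n$ vanishes at $0$ and $1$. The third has seminorm $O(\sqrt L)$ by Lemma 6. The fourth vanishes except after a reset, and has seminorm $o(1)$ by Lemma 5. Thus
$$W-Q=-\hat y+Z_1+Z_2,\qquad [Z_1]=O(L^{3/4}),\qquad [Z_2']=O(L^{1/2}), \tag{15}$$
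with $Z_2$ absolutely continuous.

*The resulting consumption.* Let $\tilde M$ be the compensated difference between recorded and real completions. Then $d\langle\tilde M\rangle=s|Y|\,dt$ and
$$dY=d(W-Q)+d\tilde M-sY\,dt .$$
Put $\mathcal HZ(t)=\int_0^te^{-s(t-r)}\,dZ(r)$. Up to a decaying initial term, $Y=\mathcal H(W-Q)+\mathcal H\tilde M$.

The causal filter $\mathcal H$ has gain $|\omega|/\sqrt{\omega^2+s^2}\le1$ at frequency $\omega$, so $[\mathcal HZ]\le[Z]$. For absolutely continuous $Z$, we also have $[\mathcal HZ]\le[Z']/s$. The martingale isometry gives $[\mathcal H\tilde M]^2\le[Y]/2$. Together with (15), these yield
$$[Y]\le[\hat y]+O(L^{3/4})+[Y]^{1/2}.$$
Here $[Y]^2=V$ is finite, and $[\hat y]^2$ is the stationary mean of $\|y\|^2$. Lemma 7 and $K\sim L/\log b$ give the stated bound. Its limit follows from $H\sim\pi^{-1}\log b$. ∎

### D. Comparison of the Control Spaces

We now return to an arbitrary time unit.

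**Theorem 3.** *In the model of Section II, with $s$ and the slack law fixed,*
$$\lim_{\lambda\to\infty}\frac{V_b}{\log^2\lambda}=\lim_{\lambda\to\infty}\frac{V_l}{\log^2\lambda}=\Big(\frac{\kappa h}{\mathbb E[D]}\Big)^2,\qquad \lim_{\lambda\to\infty}\frac{V_e}{\log^2\lambda}=0 .$$

*Proof.* Rescaling time by $h$ replaces $\lambda$ with $\lambda h$ and $\mathbb E[D]$ with $\mathbb E[D]/h$. The first statement then follows from Theorems 1 and 2 and from $V_l\le V_b$.

For the second, fix an integer $k\ge2$. An enhanced controller may replace each positive slack by $h/k$, independently with probability $1/2$, and run MP on the new slacks. Their span is $h/k$ and their mean is at least $\mathbb E[D]/2$. Hence
$$\limsup_{\lambda\to\infty}\frac{V_e}{\log^2\lambda}\le\Big(\frac{2\kappa h}{k\,\mathbb E[D]}\Big)^2 .$$
Let $k\to\infty$. ∎

If all demands have the same slack, then $h=\mathbb E[D]$. The optimal bi-modal standard deviation is asymptotic to $\kappa\log\lambda$, whatever the slack and the mean duration. Now take a common slack of 60 minutes and shorten it to 59 minutes for one percent of the demands. The span drops to one minute, and the leading constant is divided by $59.99$.

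## V. Discussion

We determined the optimal variance of bi-modal control with lattice deadlines to leading order. The obstruction is that a demand keeps its phase, so the backlog must be regulated on every scale between the interarrival time and the span. Allowing intermediate multiples of the span as delays does not improve the leading term, while refining the span does. For an operator who designs the menu of deferral options, its granularity therefore matters as well as its mean.

The results are asymptotic. The relative errors in our proofs decay only like small powers of $1/\log\lambda$, and they depend on the slack law. The example above should not be read as a prediction for a grid of given size. We also have not determined the order of $V_e$.

Several questions remain. Threshold Postponement obeys Theorem 1, but we do not know its own variance under lattice deadlines. When two slack values have an irrational ratio, phases are only approximately conserved, and we expect the answer to depend on rational approximations of that ratio. Other natural extensions are unequal power requirements and durations announced in advance.
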